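# What Trajectory-Level Importance Correction Gains under Rollout Reuse: Tight Bounds for TIC-GRPO and GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) takes several gradient steps on each batch of responses. TIC-GRPO replaces its token-level importance ratios by a capped trajectory ratio. Its existing analysis compares upper bounds and assumes fresh samples at every step. We determine what the correction gains when the batch is actually reused. Let $T$ be the horizon, $l$ the number of parameters, and $\varepsilon\ge T^{-1/2}$ a small target gradient norm, and let each batch contain $B\gtrsim T/\varepsilon^2$ prompts. With Lipschitz scores and bounded rewards, token-level updates need $\Theta(T/\varepsilon^2)$ batches in the worst case. TIC-GRPO with an early-stopping radius needs

$$\widetilde\Theta\left(\frac{\sqrt T}{\varepsilon}+\frac{\sqrt{T\min\{T,\,l/B\}}}{\varepsilon^2}\right).$$

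The lower bounds hold along the actual runs, for every constant step size up to the stability limit, inner-loop length, and stopping radius. The correction therefore saves a factor equal to the square root of the number of batch tokens per parameter, truncated to $[1,\sqrt T/\varepsilon]$, up to logarithms.

## 1 Introduction

Reinforcement learning post-training alternates between generating responses and updating the policy. GRPO (Shao et al., 2024) forms advantages within groups of responses to one prompt. Like PPO (Schulman et al., 2017), it spreads the cost of generation over several importance-weighted updates on the same batch.

Pang, Luo and Jin (2025) proposed TIC-GRPO, which weights each response by a capped trajectory likelihood ratio. The sampling term of their stationarity bound is smaller by $\sqrt T$ than that of a token-level comparator, GRPO$_2$. Three features of their analysis leave the benefit of the correction open. It compares upper bounds, as they point out. Its step size is inversely proportional to the number of inner updates, so both guarantees require order $T/\varepsilon^2$ policy refreshes. It also assumes fresh responses at each inner update, whereas their experiments reuse trajectories.

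We study reuse directly, under the same regularity assumptions. Token-level ratios omit interactions between tokens, and we show that this limits each batch to a constant number of full-size steps in the worst case. The trajectory ratio restores those interactions. Its limits come from weight degeneracy and from overfitting the batch. We determine both up to logarithms.

**Contributions.** We prove that one batch estimates the policy gradient uniformly on a ball of radius $\delta\lesssim T^{-1/2}$ with error $\widetilde O(\sqrt{T/B}+\delta\sqrt{Tl/B})$. This gives a convergence guarantee for TIC-GRPO with reuse and a step size independent of the inner-loop length. We prove a matching lower bound for every parameter dimension, using a smooth policy on which gradient ascent memorizes its batch and then stalls. Finally, we prove an $\Omega(T/\varepsilon^2)$ lower bound for GRPO and GRPO$_2$. The resulting separation is between the algorithms themselves.

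**Related work.** The bias of token-level ratios is discussed by Zhang et al. (2026). He et al. (2026) analyze asynchronous trajectory-level updates, assuming that the raw weighted update is conditionally unbiased. Reuse violates that assumption. Metelli et al. (2018) optimize importance-weighted objectives on a fixed batch. Montenegro et al. (2026) obtain faster rates from reuse with a different estimator, a covering argument, and an assumed bound on importance-weight variance. We assume no such bound. Variance-reduced policy gradients attain $O(\varepsilon^{-3})$ trajectories (Xu et al., 2020), with black-box lower bounds due to Paczolay et al. (2026). Those results do not address the GRPO updates.

For convex losses, repeated steps on a batch provably help (Agarwal et al., 2020), and similarity of empirical and population curvature saves communication rounds (Shamir et al., 2014). Our upper bound follows this principle, using a quantitative form of Le Cam's local asymptotic normality. Our memorization instance borrows two ideas from stochastic convex optimization: packings indexed by possible samples (Feldman, 2016), and gradient iterates that overfit and encode their sample (Amir et al., 2021; Schliserman et al., 2025). Here the construction must also have uniformly Lipschitz scores, exploit more tokens than it can store, and restore its memory for each new batch.

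## 2 Preliminaries and the reuse protocol

### 2.1 Reinforcement learning setup

A prompt $q$ is drawn from a fixed law. The policy $\pi_\theta$, $\theta\in\mathbb R^l$, generates a response $o$ of at most $T$ tokens from a finite vocabulary $\mathcal V$, $|\mathcal V|\ge2$. Write $P_\theta(o\mid q)$ for its probability and $J(\theta)=\mathbb E_\theta\, r(q,o)$. The token and trajectory scores are

$$g_t(\theta)=\nabla\log\pi_\theta(a_t\mid q,a_{<t}),\qquad S(\theta)=\sum_{t=1}^T g_t(\theta),$$

with $g_t=0$ after termination.

**Assumption 2.1 (Pang et al., 2025).** Every token score is $L$-Lipschitz on $\mathbb R^l$, the policies have a common support, and $|r|\le R$.

We normalize $L=R=1$. For general values, read $\varepsilon/(R\sqrt L)$, $RL\eta$ and $\sqrt L\,\delta$ in place of the accuracy $\varepsilon$, step size $\eta$ and radius $\delta$ below.

### 2.2 The three update directions

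A batch consists of $B$ independent groups. Each has one prompt and $G\ge2$ conditionally independent responses from an anchor policy $\pi_{\theta_{\rm old}}$. The advantage $A_i$ is the reward of response $i$ minus its group mean. Let $\rho_{it}(\theta)$ be the token ratio against the anchor, and let $\rho_i=\prod_t\rho_{it}$. Each method uses a direction

$$\widehat D(\theta)=\frac1{BG}\sum_{i=1}^{BG}A_i\sum_{t=1}^T m_{it}(\theta)\,g_{it}(\theta).$$

TIC-GRPO takes $m_{it}=\min\{\rho_i,c_+\}$ and GRPO$_2$ takes $m_{it}=\min\{\rho_{it},c_+\}$, where $c_+>1$. Original GRPO takes the PPO-clip multiplier. It lies in $[0,\rho_{it}]$ and equals $\rho_{it}$ when $1-\epsilon_{\rm low}<\rho_{it}<1+\epsilon_{\rm high}$. We use original GRPO only in lower bounds, on instances where every response has length $T$, so its per-response denominator is also $T$.

### 2.3 Reuse and stationarity

Round $n=1,\dots,N$ draws one batch at the anchor $\theta_{n,0}$. It then performs up to $K$ updates **on that same batch**:

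$$\theta_{n,k+1}=\theta_{n,k}+\frac{\eta_{n,k}}T\widehat D(\theta_{n,k}).$$

Normally $\eta_{n,k}=\eta$. If a step would leave the ball of radius $\delta$ around the anchor, it is shortened to end on the boundary and the round stops. The choice $\delta=\infty$ disables this rule. The last iterate is the next anchor. We measure

$$\mathcal E_N=\frac{\sum_{n,k}\eta_{n,k}\|\nabla J(\theta_{n,k})\|^2}{\sum_{n,k}\eta_{n,k}},$$

summing over executed updates. For $\delta=\infty$ this is the average used by Pang et al.

Constants $c,C>0$ depend only on $G$, the cap, and the positive clipping margins. Put

$$\iota=\log\frac{2NKBT|\mathcal V|}{\varepsilon},\qquad \Lambda=\sqrt{T\min\{T,l/B\}},\qquad N_*=\frac{\sqrt T}{\varepsilon}+\frac{\Lambda}{\varepsilon^2}.$$

A tilde hides powers of $\iota$.

## 3 Uniform accuracy and martingale structure

After one update the parameter depends on the batch, so pointwise variance bounds no longer apply. We use a bound that holds throughout the ball.

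**Proposition 3.1 (Uniform accuracy, informal).** For $\delta\le c/(\iota\sqrt T)$, with high probability the TIC-GRPO direction satisfies

$$\sup_{\|\theta-\theta_{\rm old}\|\le\delta}\big\|\widehat D(\theta)-(1-G^{-1})\nabla J(\theta)\big\|=\widetilde O\big(\sqrt{T/B}+\Lambda\delta\big).$$

Proposition A.3 gives the full statement. Its proof splits the trajectory log-ratio into a quadratic and a remainder. The quadratic can have curvature $T$, but the finite vocabulary bounds its trace, so its contribution concentrates without a dimension factor. The remainder can depend on all $l$ parameters in a complicated way. Martingale cancellation across tokens reduces its gradient from $T\delta$ to $\sqrt T\delta$, and only this part needs a covering argument.

Thus $\widetilde O((T+l)/\varepsilon^2)$ prompts give accuracy $\varepsilon$ on the largest admissible ball. Covering the whole estimator would instead give the product $Tl/\varepsilon^2$.

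## 4 Convergence guarantees

### 4.1 Upper bounds

**Theorem 4.1 (Convergence with reuse, informal).** Let $0<\varepsilon\le1$ and $B\ge C\iota^3T/\varepsilon^2$. With $\eta=1/4$ and suitable $K,\delta$, TIC-GRPO attains $\mathcal E_N\le\varepsilon^2$ with probability at least $9/10$ using $N=\widetilde O(N_*)$ batches. GRPO$_2$ with $K=1$ does so using $O(T/\varepsilon^2)$ batches.

Theorem B.1 specifies the parameters.

### 4.2 Lower bounds and tightness

The objective is $2T$-smooth, so $\eta\le1$ is the classical stability range for one gradient step. The lower bounds cover this entire range, with no restriction on $\eta K$.

**Theorem 4.2 (Lower bounds along the run, informal).** Let $T^{-1/2}\le\varepsilon\le c$ and $B\ge C\iota T/\varepsilon^2$. Fix any $l\ge1$, $\eta\le1$, $K\ge1$ and $\delta\in(0,\infty]$.

1. If $N\le cT/\varepsilon^2$, there is an instance on which GRPO and GRPO$_2$ have $\mathcal E_N>\varepsilon^2$ with probability at least $9/10$.
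2. If $N\le cN_*/\iota^2$, there is an instance on which every TIC-GRPO iterate has gradient norm at least $3\varepsilon$ with probability at least $9/10$.

Both instances have a binary vocabulary. Theorems C.2 and D.1 give the constructions.

### 4.3 Comparison

In the common range of the two theorems, the trajectory ratio reduces the worst-case number of batches by the factor

$$\widetilde\Theta\left(\min\left\{\frac{\sqrt T}{\varepsilon},\ \max\left\{1,\sqrt{\frac{BT}{l}}\right\}\right\}\right).$$

For fixed $\varepsilon$ and $B=\widetilde\Theta(T)$, the numbers of batches are as follows, up to logarithms.

| Parameters | GRPO$_2$ | TIC-GRPO |
|---|---|---|
| $l\le T$ | $T$ | $\sqrt T$ |
| $T\le l\le T^2$ | $T$ | $\sqrt l$ |
| $l\ge T^2$ | $T$ | $T$ |

When $l\le T$, TIC-GRPO uses $\widetilde O(T^{3/2}/\varepsilon^3)$ responses in total, without a variance-reduction scheme. When $l\ge BT$, reusing the batch improves the worst case over one on-policy step by at most logarithmic factors.

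## 5 Conclusion

Trajectory-level correction has a provable advantage under rollout reuse, and the number of batch tokens per parameter determines its size. The lower bounds concern the specified constant-step updates with full-batch reuse, and the hard instances may depend on the hyperparameters. They do not cover other optimizers or disjoint mini-batches used once. The upper bound holds for all $\varepsilon\le1$, while tightness is proved for $T^{-1/2}\le\varepsilon\le c$. Sampled-token normalization is not analyzed.

## A Score moments and uniform accuracy

Let $F_t$ be the second-moment matrix of $g_t(\theta)$ under $\pi_\theta$, given the prefix. Lemmas B.1 and B.3 of Pang et al. (2025) show that $\nabla J$ is $2T$-Lipschitz and that

$$\|g_t\|^2\le2\log\frac1{\pi_\theta(a_t\mid q,a_{<t})},\quad \|F_t\|_{\rm op}\le1,\quad \operatorname{tr}F_t\le2\log|\mathcal V|,\quad \|\mathbb E_\theta SS^\top\|_{\rm op}\le T.\tag{1}$$

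For a random vector, let $\|X\|_{\psi_2}=\inf\{b>0:\mathbb E\exp(\|X\|^2/b^2)\le2\}$. Write $\gamma=1-1/G$.

**Lemma A.1 (Pinelis).** If $d_1,\dots,d_k$ are martingale differences in a separable Hilbert space with conditional $\psi_2$-norms at most $b$, then $\|\sum_jd_j\|_{\psi_2}\le Cb\sqrt k$.

*Proof.* Theorem 3.1 of Pinelis (1994) gives $\mathbb P(\|\sum_j d_j\|\ge x)\le2e^{-\lambda x}\|\prod_j(1+e_j)\|_\infty$, where $e_j=\mathbb E_{j-1}[e^{\lambda\|d_j\|}-1-\lambda\|d_j\|]$. Here $1+e_j\le e^{C\lambda^2b^2}$. Optimize over $\lambda$. ∎

By (1), $\mathbb E[e^{\|g_t\|^2/4}\mid\text{prefix}]\le\sum_a\pi_\theta(a\mid\text{prefix})^{1/2}\le|\mathcal V|^{1/2}$. Jensen's inequality and Lemma A.1 then give

$$\|S(\theta)\|_{\psi_2}\le C\sqrt{T\iota}\quad\text{under }P_\theta.\tag{2}$$

Fix the anchor $\theta_0$ and write $\theta=\theta_0+\Delta$. Evaluate $g_t$, $S$ and $F=\sum_tF_t$ at the anchor unless an argument is shown. Expectations are under the anchor unless subscripted.

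**Lemma A.2 (Local expansion).** Let $W(\Delta)=S(\theta)-S+F\Delta$. If $\|\Delta\|\le T^{-1/2}$, then $\|W(\Delta)\|_{\psi_2}\le C\sqrt T\|\Delta\|$.

*Proof.* Condition on an active prefix. Score Lipschitzness gives $|\log\rho_t-\langle g_t,\Delta\rangle|\le\|\Delta\|^2/2$ for every $\Delta\in\mathbb R^l$. Since $\mathbb E\rho_t=1$, it follows that $\mathbb E e^{\langle g_t,v\rangle}\le e^{\|v\|^2/2}$ for every $v$.

Put $e_t=\rho_t-1-\langle g_t,\Delta\rangle$. The sub-Gaussian bound and $|e^x-1-x|\le x^2e^{|x|}$ show, for $\|\Delta\|\le1$, that

$$\|e_t\|_{L^2}\le C\|\Delta\|^2,\qquad \|\rho_t-1\|_{L^2}\le C\|\Delta\|.$$

Let $d_t=g_t(\theta)-g_t$, so $\|d_t\|\le\|\Delta\|$. Expanding $\mathbb E[\rho_tg_t(\theta)]=0$ and using $\mathbb Eg_t=0$ gives

$$\mathbb Ed_t+F_t\Delta=-\mathbb E[e_tg_t]-\mathbb E[(\rho_t-1)d_t].$$

The right side has norm at most $C\|\Delta\|^2$, by Cauchy–Schwarz and $\|F_t\|_{\rm op}\le1$. Hence $W$ is a sum of $T$ martingale differences bounded by $2\|\Delta\|$, plus a vector of norm at most $CT\|\Delta\|^2\le C\sqrt T\|\Delta\|$. Apply Lemma A.1. ∎

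**Proposition A.3 (Uniform accuracy).** Let $0<\varepsilon\le1$ and $0<\delta\le c/(\iota\sqrt T)$. With probability at least $1-1/(10N)$ over one batch, TIC-GRPO satisfies

$$\sup_{\|\Delta\|\le\delta}\|\widehat D(\theta_0+\Delta)-\gamma\nabla J(\theta_0+\Delta)\|\le C\big(\iota^{3/2}\sqrt{T/B}+\iota^2\Lambda\delta\big).$$

*Proof.* **Truncation.** Put $\Gamma=C\iota\sqrt T$ with $C$ large, and $I=\mathbf 1\{\|S\|\le\Gamma\}$. By (2), all sampled responses have $I=1$ except with probability $1/(30N)$. When $I=1$, taking $c$ small gives

$$|\log\rho|\le\Gamma\delta+T\delta^2/2\le\min\{1/2,\log c_+\}$$

throughout the ball. The cap is then inactive, and $\widehat D$ is the empirical mean of $AI\nabla\rho$.

Responses in a group are independent given the prompt, and $\mathbb E[\nabla\rho\mid q]=0$. Thus $\mathbb E[A\nabla\rho]=\gamma\nabla J(\theta)$. If $I=0$, then $\|S(\theta)\|\ge\Gamma-T\delta\ge\Gamma/2$. A change of measure, (1) and (2) give

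$$\|\mathbb E[A(1-I)\nabla\rho]\|\le2\sqrt{T\,\mathbb P_\theta(I=0)}\le2\sqrt{T/B}.$$

It remains to bound the deviation of the empirical mean of $AI\nabla\rho$ from its expectation. Define

$$\rho^\circ(\Delta)=\exp\big(\langle S,\Delta\rangle-\tfrac12\Delta^\top F\Delta\big),\qquad X(\Delta)=I(\nabla\rho-\nabla\rho^\circ).$$

**The quadratic part.** Put $\xi=(S/\Gamma,F/\Gamma^2)$ and $\zeta(\Delta)=(\Gamma\Delta,-\Gamma^2\Delta\Delta^\top/2)$, using the Frobenius inner product on matrices. Since $\|F\|_F\le\operatorname{tr}F\le\Gamma^2$, we have $\|\xi\|^2\le2$ when $I=1$.

The feature map $\Psi(\xi)=\bigoplus_{k\ge0}\xi^{\otimes k}/\sqrt{k!}$ satisfies

$$\rho^\circ(\Delta)=\langle\Psi(\xi),\Psi(\zeta(\Delta))\rangle,\qquad I\|\Psi(\xi)\|\le e.$$

On the ball, $\|\zeta\|\le1$ and $\zeta$ is $2\Gamma$-Lipschitz, so $\Psi\circ\zeta$ is $C\Gamma$-Lipschitz. Let $\Xi$ be the empirical mean of $AI\Psi(\xi)$ minus its expectation. Lemma A.1 across the $B$ groups gives $\|\Xi\|\le C\sqrt{\iota/B}$ except with probability $1/(30N)$. The deviation for $AI\nabla\rho^\circ$ is the gradient of $\langle\Xi,\Psi(\zeta(\Delta))\rangle$. Its norm is therefore at most $C\Gamma\sqrt{\iota/B}$ on the entire ball.

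**The remainder.** We have

$$X=I\big[\rho W+(\rho-\rho^\circ)(S-F\Delta)\big],\qquad \log\frac{\rho}{\rho^\circ}=\int_0^1\langle W(u\Delta),\Delta\rangle\,du.$$

When $I=1$, both $\rho$ and $\rho^\circ$ are at most $e$, and $\|S-F\Delta\|\le2\Gamma$. For fixed $\Delta$, Lemma A.2 gives

$$\|X(\Delta)\|_{\psi_2}\le C\sqrt T\delta(1+\Gamma\delta)\le C\sqrt T\delta.$$

Moreover, $X(0)=0$, and $X$ is pathwise $C\Gamma^2$-Lipschitz on the ball.

Take a net of spacing $\delta/(\iota^2\sqrt{TB})$, with at most $e^{Cl\iota}$ points. Lemma A.1 across groups and a union bound show that the deviation for $AX$ is at most $C\delta\sqrt{Tl\iota/B}$ on the net, except with probability $1/(30N)$. Passing to the ball adds $C\delta\sqrt{T/B}$. The deviation is also always at most $C\Gamma^2\delta$. The smaller of these bounds is at most $C\iota^2\Lambda\delta$. ∎

## B Block ascent with reuse

**Theorem B.1 (Convergence).** Under Assumption 2.1, let $0<\varepsilon\le1$ and $B\ge C\iota^3T/\varepsilon^2$. Run TIC-GRPO with

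$$\eta=\frac14,\qquad K=\left\lceil\frac{4\sqrt T}{\varepsilon}\right\rceil,\qquad \delta=c\min\left\{\frac1{\iota\sqrt T},\frac{\varepsilon}{\iota^2\Lambda}\right\}.$$

If $N\ge25/(\varepsilon\delta)$, and in particular if $N\ge C\iota^2N_*$, then $\mathcal E_N\le\varepsilon^2$ with probability at least $9/10$. The same conclusion holds for GRPO$_2$ with $\eta=1/4$, $K=1$, $\delta=\infty$ and $N\ge64T/\varepsilon^2$.

*Proof.* Apply Proposition A.3 conditionally on each anchor. With probability at least $9/10$, every executed update has $\|\widehat D-\gamma\nabla J\|\le\varepsilon/8$. Since $1/2\le\gamma\le1$,

$$\langle\nabla J,\widehat D\rangle=\frac{\gamma^2\|\nabla J\|^2+\|\widehat D\|^2-\|\widehat D-\gamma\nabla J\|^2}{2\gamma}\ge\frac{\|\nabla J\|^2}4+\frac{\|\widehat D\|^2}2-\frac{\varepsilon^2}{64}.$$

Call $t_{n,k}=\eta_{n,k}/T\le1/(4T)$ the duration of a step, and let $\mathcal T$ be the total duration. Smoothness costs at most $Tt_{n,k}^2\|\widehat D\|^2\le t_{n,k}\|\widehat D\|^2/4$ per step. Telescoping $J\in[-1,1]$ gives

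$$\sum_{n,k}t_{n,k}\big(\|\nabla J(\theta_{n,k})\|^2+\|\widehat D(\theta_{n,k})\|^2\big)\le8+\varepsilon^2\mathcal T/16.\tag{3}$$

Each round either has duration $K/(4T)\ge\delta/\varepsilon$ or has path length at least $\delta$. In both cases, $\sum_kt_{n,k}(\|\widehat D\|^2+\varepsilon^2)\ge\varepsilon\delta$. Summing and using (3),

$$25\le N\varepsilon\delta\le8+\tfrac{17}{16}\varepsilon^2\mathcal T.$$

Thus $\varepsilon^2\mathcal T\ge16$, and (3) gives $\mathcal E_N\le8/\mathcal T+\varepsilon^2/16\le\varepsilon^2$.

For $K=1$, the two methods coincide and only the accuracy at $\Delta=0$ is needed. Then (3) holds with $\mathcal T=N/(4T)\ge16/\varepsilon^2$. ∎

## C Hard instances for token-level updates

All hard instances have exactly $T$ tokens in $\{\pm1\}$, independent given the prompt. An instance includes its initial parameter, and unused coordinates have no effect.

A token with mean $\phi(\theta)$ has score $a\nabla\phi/(1+a\phi)$. Call $\phi$ *admissible* if $|\phi|\le1/2$, $\|\nabla\phi\|\le1/4$, and $\nabla\phi$ is $1/4$-Lipschitz. The score is then $1$-Lipschitz. For $\varepsilon\le1/16$, the function $\psi(v)=\frac14\sin(16\varepsilon v)$ is admissible, and

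$$3.5\varepsilon\le\psi'(v)\le4\varepsilon\qquad\text{for }|v|\le1/(32\varepsilon).\tag{4}$$

**Lemma C.1 (Short rounds).** Let $\varepsilon\le1/16$. If $N\min\{\delta,11\varepsilon\eta K/T\}\le1/(32\varepsilon)$, there is an instance on which every iterate of each of the three methods has $\|\nabla J\|\ge3\varepsilon$.

*Proof.* Use a scalar parameter starting at zero. The reward is the first token, whose mean is $\psi(\theta)$, and the other tokens are fair. Each multiplier is at most the corresponding ratio, so $|\widehat D|\le2\cdot\frac43\cdot4\varepsilon\le11\varepsilon$. The run stays in the interval in (4). ∎

**Theorem C.2 (Token-level lower bound).** Let $T^{-1/2}\le\varepsilon\le c$, $B\ge C\iota T/\varepsilon^2$ and $N\le cT/\varepsilon^2$. For every $0<\eta\le1$, $K\ge1$ and $\delta\in(0,\infty]$, there is a one-parameter instance on which GRPO and GRPO$_2$ have $\mathcal E_N>\varepsilon^2$ with probability at least $9/10$.

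*Proof.* Set

$$t=\eta/T,\qquad \lambda=\gamma/8,\qquad \tau=\frac{1-(1-t\lambda)^K}{\lambda}\asymp\min\{1,\eta K/T\}.$$

Fix a large constant $C_0$. Since $T\ge\varepsilon^{-2}$ is large, Lemma C.1 applies if $\tau<C_0/T$ or $\delta<C_0\varepsilon/T$. Assume that neither holds.

**The instance.** On $|\theta|\le1/2$, the first $T-1$ tokens have mean $\theta/4$ and the last has mean $-\theta^2/8$. Extend both means admissibly by bringing their derivatives linearly to zero. With $\bar a$ the average of the first $T-1$ tokens, let

$$r=\mu\cos(4\omega\bar a)+a_T/2,\qquad 0<\mu\le1/2.$$

Writing $u=4\omega/(T-1)$, we have

$$J(\theta)=f(\theta)-\theta^2/16,\qquad f(\theta)=\mu\operatorname{Re}\big(\cos u+\mathrm i(\theta/4)\sin u\big)^{T-1}.$$

Let $1\le\omega^2\le c_0T$ with $c_0$ small, and let $|\omega\theta|\le1.3$. The $(T-2)$-th power of the complex factor has modulus $1+O(\omega^2/T)$ and argument $\omega\theta(1+O(\omega^2/T))$. Differentiation therefore gives

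$$f'(\theta)=-\mu\omega\sin(\omega\theta)\big(1+O(\omega^2/T)\big).\tag{5}$$

**One round.** Suppose the anchor $x$ and the iterates lie in a sufficiently small constant neighborhood of zero. No token is then clipped. Since $\rho_tg_t=a_t\phi_t'(\theta)/(1+a_t\phi_t(x))$, both methods have exactly

$$\widehat D(\theta)=\hat g-\hat\lambda\theta,$$

where $\hat g,\hat\lambda$ are fixed during the round and have means $\gamma f'(x),\lambda$. By Lemma A.1, with probability at least $9/10$, every such round satisfies

$$|\hat g-\gamma f'(x)|+|\hat\lambda-\lambda|\le C\sqrt{T\iota/B}\le\varepsilon.$$

The inner iterates move in one direction with non-increasing speed. Without early stopping, the linear recursion ends at

$$x+\hat\tau(\hat g-\hat\lambda x),\qquad \hat\tau=\frac{1-(1-t\hat\lambda)^K}{\hat\lambda}=\tau(1+O(\varepsilon)).\tag{6}$$

The last estimate holds because $\tau$ decreases with $\lambda$ while $\lambda\tau$ increases.

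Put $b=1-\lambda\tau\in[0,1]$. Fix a small constant $\mu_0\le1/8$, and define $\omega_0$ by

$$\gamma\tau\mu_0\omega_0^2=\tfrac54(1+b).$$

A small $\mu_0$ makes $\omega_0$ large enough that $|\theta|\le1.3/\omega_0$ lies in the no-clipping neighborhood. A large $C_0$ then ensures $\omega_0^2\le c_0T$.

**Case 1: $\delta\ge2.6/\omega_0$.** Take $(\mu,\omega)=(\mu_0,\omega_0)$ and start at $1/\omega$. By (5) and (6), a round maps $v=\omega x\in[1,1.3]$ to

$$b\big(v-\tfrac52\sin v\big)+(1-b)\big(-\tfrac54\sin v\big),$$

with error at most $0.05$ when $c_0$ and $\varepsilon$ are small. Both parenthesized functions of $v$ take values in $[-1.21,-1.05]$. Thus the next anchor has $v\in[-1.3,-1]$, and the radius does not interfere. By symmetry, the anchors alternate between the two intervals.

**Case 2: $\delta<2.6/\omega_0$.** Take $\mu=4\mu_0$ and $\omega=\min\{\sqrt{c_0T},2.6/\delta\}\ge\omega_0$, and start at $x=\delta/2$. Since $\sin v\ge0.74v$ on $[0,1.3]$, (5) gives

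$$\gamma|f'(x)|\ge2.9\gamma\mu_0\omega^2x\ge3.6x/\tau,\qquad |f'(x)|\ge c\min\{T\delta,1/\delta\}.$$

The second bound exceeds any required constant multiple of $\varepsilon$ when $C_0$ is large and $\varepsilon$ is small. The displacement in (6) therefore exceeds $2x=\delta$, and the round stops exactly at $-x$. The anchors alternate between $\pm x$.

**Averaging over inner iterates.** In either case, up to reflection, a round moves from $x>0$ to a point at most $-3x/4$. By (5), $|J'|\ge|f'|\ge2\varepsilon$ at each iterate outside the middle interval $(-x/4,x/4)$. In Case 1 this uses $\mu_0\omega_0\ge c\sqrt{\mu_0}$.

If any step starts in the middle interval, let $w=|\widehat D|$ at the last such step. Steps starting there have total duration at most $x/(2w)+t$. The later steps have total duration at least $x/(2w)-t$, and the first step of the round has duration $t$. Steps starting outside thus have duration at least $\max\{t,x/(2w)\}$, which is at least a third of the round. Hence $\mathcal E_N\ge4\varepsilon^2/3$. ∎

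## D Hard instances for TIC-GRPO

**Theorem D.1 (Trajectory-level lower bound).** Let $T^{-1/2}\le\varepsilon\le c$, $B\ge C\iota/\varepsilon^2$ and $1\le N\le cN_*/\iota^2$. For every $0<\eta\le1$, $K\ge1$ and $\delta\in(0,\infty]$, there is an instance in $\mathbb R^l$ on which, with probability at least $9/10$, every TIC-GRPO iterate has $\|\nabla J\|\ge3\varepsilon$.

Since $N_*\le2T^2$, the hypothesis forces $T\ge C\iota$. Fix a large constant $C_0$. We treat $\Lambda\le C_0\iota\varepsilon\sqrt T$ in Section D.1 and the opposite case in Sections D.2–D.4. The constant $c$ in the theorem is chosen last.

### D.1 Degenerate trajectory weights

In this case $N\le c'\sqrt T/(\varepsilon\iota)$, with $c'$ small. Modify the instance of Lemma C.1 by giving the remaining tokens means alternately $\frac14\sin\theta$ and $\frac14\cos\theta$. We still have $J=\psi$.

Binary laws whose means differ by $d$ have Hellinger affinity at most $e^{-d^2/8}$. Hence $\mathbb E\sqrt\rho\le e^{-cT\Delta^2}$ for $|\Delta|\le1$. Also, $\log\rho$ is $T$-Lipschitz.

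Put $d_0=C\sqrt{\iota/T}$. Apply Markov's inequality on a grid of spacing $1/T$, and Hoeffding's inequality to the anchor score. With probability at least $9/10$, every response in every round satisfies

$$|S(\theta_{\rm old})|\le Td_0,\qquad \rho(\theta_{\rm old}+\Delta)\le\frac1{KT}\quad(d_0\le|\Delta|\le1).$$

A step starting at $|\Delta|\le d_0$ has length at most $4c_+d_0$. All steps of a round starting at $d_0\le|\Delta|\le1$ have total length at most $2/T\le d_0$. Each round therefore stays within $(2+4c_+)d_0\le1$ of its anchor. The entire run stays in the interval in (4), proving the theorem in this case.

### D.2 A policy that memorizes its batch

Assume now that $\Lambda>C_0\iota\varepsilon\sqrt T$. One coordinate will climb the slope $\psi$ and act as a clock. The other coordinates will record chance correlations between the sampled tokens and advantages. Those correlations then create a barrier that stops the current batch but is negligible for the next.

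Choose small constants $\kappa$ and $\vartheta$, then a large constant $C_1$, then a small constant $c_1$, all before $C_0$. Define

$$m=\Big\lfloor\frac{\min\{l,BT\}}6\Big\rfloor,\quad z=\sqrt{\frac{Tm}B},\quad s=\frac{\varepsilon}{\vartheta\kappa z},\quad p=\frac{c_1}{NBT},\quad H=C_1\log\frac1p.$$

We have $H\le C\iota$, $\min\{l,BT\}=B\Lambda^2/T\ge C_0^2\iota^2$, and $z\asymp\Lambda$. For any prescribed constant $\nu>0$, taking $C_0$ large and then $c$ small gives

$$\max\{1,m/B\}\le z\le T,\qquad sH\sqrt T\le\nu,\qquad \iota\le\nu^2m,\qquad 5NsH\le\frac1{32\varepsilon}.\tag{7}$$

The bound $z\ge1$ uses $\varepsilon\sqrt T\ge1$. By Lemma C.1, we may also assume, with a large constant $C$, that

$$\min\{\delta,\varepsilon\eta K/T\}\ge CsH.\tag{8}$$

**Tokens and parameters.** Write $\theta=s(y,u,x^0,x^1)$, with $y\in\mathbb R$, $u\in\mathbb R^m$ and $x^0,x^1\in\mathbb R^{m+1}$. This uses $3m+3\le l$ coordinates. Start at zero.

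A prompt is a uniform string $(q_1,\dots,q_{T-1})\in\{1,\dots,m\}^{T-1}$. The response is $(a_0,\dots,a_{T-1})$, with reward $a_0$. Token $a_0$ has mean $\phi_0$, and token $a_t$ has mean $\phi_{q_t}$ for $t\ge1$, where

$$\phi_0=\psi(sy)+\kappa s^2\Phi_0,\qquad \phi_j=\kappa s^2\Phi_j\quad(1\le j\le m).$$

Thus $J=\phi_0$. We now define the $\Phi_j$ as functions of $(y,u,x^0,x^1)$.

**Codewords.** A maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ has at least $2^m$ points, by volume. Lifting it to a hemisphere gives unit vectors $v_\sigma\in\mathbb R^{m+1}$, $\sigma\in\{\pm1\}^m$, at pairwise distance at least $1/2$.

Fix a smooth cutoff $\chi$ equal to one on $[0,1/10]$ and zero on $[1/5,\infty)$. Put $\operatorname{cut}(w)=\chi(\|w\|/30)$. Let $Q(0)=0$ and $Q'(t)=\max\{0,\min\{t,1-t\}\}$, and define

$$P_j(x)=Q(\|x\|)\sum_\sigma\sigma_j\,\chi\Big(\Big\|\frac{x}{\|x\|}-v_\sigma\Big\|\Big),\qquad R_j(x)=\sum_\sigma\sigma_j\,\chi(\|x-v_\sigma\|),$$

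with $P_j(0)=0$. At most one summand is nonzero at any point. The first and second derivatives of the angular factor are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$, while $Q(t)\le t^2/2$ and $Q'(t)\le t$. Thus the values, gradients, and gradient Lipschitz constants of $P_j$ and $R_j$ are bounded by absolute constants.

Fix a smooth $k:\mathbb R\to[0,1]$ with $k(t)+k(-t)=1$ and $k=1$ on $[1,\infty)$. For a threshold $\xi$, set

$$E_\xi(u)=\sum_\sigma v_\sigma\prod_{j=1}^m k\big(\sigma_j(u_j-\xi)/p^3\big).$$

This convex combination has first and second derivatives of norm $O(mp^{-3})$ and $O(m^2p^{-6})$. If every $|u_j-\xi|>p^3$, it is locally constant and equals $v_\sigma$, where $\sigma_j=\operatorname{sign}(u_j-\xi)$.

**Stages.** Divide $0\le y\le5HN$ into $N$ windows, each with five stages of length $H$. In window $n$, write $x=x^{n\bmod2}$, write $x'$ for the other block, and put $w=(u,x')$. Let $y'$ be the distance from the start of the current stage and $\alpha=\sin^2(\pi y'/H)$. Fix a smooth bump $\beta$ supported in $[1,5]$ with $\beta'=1$ on $[2,3]$. Define the functions by the following table, and set them to zero outside the windows.

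| Stage | $\Phi_0$ | $\Phi_j$, $j\ge1$ |
|---|---|---|
| 1. Record | $0$ | $\alpha p\,u_j\operatorname{cut}(u)$ |
| 2. Encode | $\alpha p^8\langle E_{\xi_n}(u),x\rangle\operatorname{cut}(x)$ | $0$ |
| 3. Amplify | $0$ | $\alpha P_j(x)$ |
| 4. Erase | $0$ | $-\frac12\alpha R_j(x)\lVert w\rVert^2\operatorname{cut}(w)$ |
| 5. Block | $0$ | $-\beta(y')R_j(x)$ |

Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,p^2]$. They will be fixed at the end.

Each entry and its gradient vanish at stage boundaries. Since $mp\le1$, all values, gradients and gradient Lipschitz constants are bounded by absolute constants. For small $\kappa$ and $\varepsilon$, every $\phi_j$ is therefore admissible. By (4), (7) and $\kappa s|\partial_y\Phi_0|\le\varepsilon/2$,

$$\|\nabla J\|\ge3\varepsilon\qquad\text{whenever }0\le y\le5HN.\tag{9}$$

It remains to show that each round advances by only one window.

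### D.3 The direction generated by one batch

When the cap is inactive, $\widehat D=\sum_{j=0}^mZ_j(\theta)\nabla\phi_j$, where

$$Z_0=\frac1{BG}\sum_i\frac{A_i\rho_ia_{i0}}{1+a_{i0}\phi_0},\qquad Z_j=\frac1{BG}\sum_iA_i\rho_i\sum_{t:q_{it}=j}\frac{a_{it}}{1+a_{it}\phi_j}.$$

Put $Z=(Z_1,\dots,Z_m)$, $M_{ij}=\sum_{t:q_{it}=j}a_{it}$, and $U=M^\top A/(BG)$.

**Lemma D.2.** Fix an anchor and a sign vector $\sigma^{\rm old}$ before sampling. With probability at least $1-1/(20N)$, the following hold for all $\theta$ whose $y$-coordinate is within $10H$ of the anchor's. The cap is inactive, and

$$c_2\le Z_0\le C_2,\qquad c_2z\le\|U\|_1\le C_2z,\qquad \|Z-U\|_1+|\langle\sigma^{\rm old},U\rangle|\le C\nu z.$$

Here $c_2,C_2$ depend only on $G$.

*Proof.* Each probabilistic estimate below fails with probability at most $1/(80N)$.

Since $|\phi_0|\le1/2$ and $B\ge C\iota$, at least $cB$ groups contain both rewards. Condition on such rewards. Then $U$ is a sum of $B(T-1)$ independent vectors, one for each group and position. Each vector is supported on a uniformly random coordinate and has norm at most $2/B$. It has mean zero because the advantages in a group sum to zero.

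Consequently $BU_j$ is a sum of independent, bounded, centered variables with total variance of order $BT/m\ge1$. Its fourth moment is at most a constant times its squared variance. Hölder's inequality gives $\mathbb E|BU_j|\asymp\sqrt{BT/m}$, so $\mathbb E\|U\|_1\asymp z$. The bounded-differences inequality shows that $\|U\|_1$ and $\langle\sigma^{\rm old},U\rangle$ each deviate from their means by at most $C\sqrt{T\iota/B}\le C\nu z$. The latter has mean zero.

Given the prompts and a fixed $\sigma$, the coordinates of $M\sigma$ are independent and have $\psi_2$-norm at most $C\sqrt T$. Here their means are $O(Ts^2)=O(1)$. Thus $\mathbb E\exp(\|M\sigma\|^2/(CT))\le2^{BG}$. A union bound over sign vectors, followed by convexity, gives

$$\|Mv\|\le C\sqrt{T(B+m)}\,\|v\|_\infty\qquad\text{for all }v\in\mathbb R^m.\tag{10}$$

The rest is deterministic. The change $\Delta\phi$ in $(\phi_1,\dots,\phi_m)$ has sup norm $O(s^2)$. The change in $\phi_0$ is $O(\varepsilon sH+s^2)=O(\nu/\sqrt T)$. Expanding the token logarithms gives

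$$\log\rho_i=(M\Delta\phi)_i+O(\nu/\sqrt T).$$

Since $Ts^2\le\nu^2$, every $|\log\rho_i|$ is $O(\nu)$. The cap is therefore inactive. The bounds on $Z_0$ follow from $A_ia_{i0}=|A_i|$.

By (10), the vector $(\rho_i-1)_i$ has Euclidean norm at most $C\nu\sqrt{(B+m)/T}$. For every sign vector $\sigma$, Cauchy–Schwarz now gives

$$\langle\sigma,Z-U\rangle=\frac1{BG}\sum_iA_i(\rho_i-1)(M\sigma)_i+O(Ts^2)\le C\nu(1+m/B)\le C\nu z.$$

Maximize over $\sigma$. ∎

### D.4 The complete run

In the scaled coordinates, a step adds

$$h\Big(\vartheta V e_y+\sum_{j=0}^m\frac{Z_j}z\nabla\Phi_j\Big),\qquad h=\frac{\kappa\eta z}T\le\kappa,\qquad V=\frac{Z_0\psi'(sy)}{\varepsilon}.\tag{11}$$

On the event of Lemma D.2, $3c_2\le V\le4C_2$ and $\|Z\|_1\le2C_2z$. Choose $\kappa$ so that every step has length below $1/2$ and $2C_2h\le1/2$. Choose $\vartheta\le1$ so that $\vartheta V\le c_2/4$.

In stages 1–4, the sum in (11) contributes only $O(1/H)$ to the $y$-component. For large $C_1$, each step there increases $y$ by $\Theta(h\vartheta)$. Over each such stage,

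$$\sum_{\text{steps}}h\alpha\asymp H/\vartheta.\tag{12}$$

We prove the following invariant. Round $n$ ends in stage 5 of window $n$, with

$$\|(u,x')\|\le p^{10},\qquad \|x\|\le1,\qquad \|x-v_\sigma\|<1/10\quad\text{for some }\sigma.\tag{13}$$

**Passing the previous barrier.** For $n>1$, let $\sigma^{\rm old}$ be the sign vector in the preceding round's invariant. In the preceding stage 5, each $R_j$ is locally equal to $\sigma_j^{\rm old}$. Only $y$ moves, by $h(\vartheta V-\beta'\langle\sigma^{\rm old},Z\rangle/z)$. By Lemma D.2 this is $\Theta(h\vartheta)$ for small $\nu$. The two $x$-blocks exchange roles in the next window, so the run enters window $n$ with $\|(u,x)\|\le p^{10}$ and $\|x'\|\le1$. These bounds also hold initially.

**Record.** Stage 1 adds $\omega_1\bar Z/z$ to $u$, where $\bar Z$ is a convex combination of the values of $Z$ at its iterates. By (12), $\omega_1\asymp pH/\vartheta$. In particular, $\omega_1\ge p$ and $\|u\|\le1$.

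The resulting $u$ is independent of $\xi_n$. Except with probability $2mp\le1/(20N)$, all $|u_j-\xi_n|$ exceed $p^3$. Let $\sigma_j=\operatorname{sign}(u_j-\xi_n)$ and $\tilde u=(z/\omega_1)(u-\xi_n\mathbf 1)$. Then

$$\langle\sigma,\tilde u\rangle=\|\tilde u\|_1,\qquad \|\tilde u-U\|_1\le(C\nu+2mp)z.$$

For the rest of the round, therefore,

$$\langle\sigma,Z\rangle\ge\|U\|_1-2\|\tilde u-U\|_1-\|Z-U\|_1\ge c_2z/2.\tag{14}$$

**Encode.** In stage 2, $E_{\xi_n}$ is locally constant, so $u$ stays fixed. The stage adds $\omega_2v_\sigma$ to $x$, where $\omega_2\asymp p^8H/(\vartheta z)$. Thus $p^9\le\omega_2\le1/2$. Afterwards, $p^9/2\le\|x\|\le1$, and $x/\|x\|$ is within $2p\le1/50$ of $v_\sigma$.

**Amplify.** In stage 3, $P_j$ is locally equal to $\sigma_jQ(\|x\|)$. The direction of $x$ stays fixed, and its norm follows

$$t\longmapsto t+h\alpha\frac{\langle\sigma,Z\rangle}z\min\{t,1-t\}.$$

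Each coefficient lies in $[0,1/2]$. By (12) and (14), their sum is at least $cH$. The norm grows geometrically until it reaches $1/2$, after which its distance from one decreases geometrically. For large $C_1$ it ends in $[0.99,1]$. Hence $\|x-v_\sigma\|<1/10$.

**Erase.** In stage 4, each $R_j$ is locally equal to $\sigma_j$, so $x$ stays fixed. Since $\|w\|\le2$, each step multiplies $w=(u,x')$ by $1-h\alpha\langle\sigma,Z\rangle/z$. Its final norm is at most $2e^{-cH}\le p^{10}$.

**Block.** In stage 5, only $y$ moves, by $h(\vartheta V-\beta'(y')\langle\sigma,Z\rangle/z)$. This is positive for $y'\in[0,1]$. By (14) and the choice of $\vartheta$, it is negative for $y'\in[2,3]$. Steps are shorter than $1/2$, so the run remains in $0\le y'\le3$ for all remaining updates.

The round does not end before reaching this stage. Its displacement from the anchor is $O(sH)$, and each earlier step advances $sy$ by at least $csh\vartheta=c\varepsilon\eta/T$. Condition (8) therefore rules out both stopping at the radius and exhausting $K$ too early. This proves (13).

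The total failure probability over samples and thresholds is at most $1/10$. Some fixed choice of thresholds thus has failure probability at most $1/10$ over samples alone. Outside that event, all iterates satisfy $0\le y\le5HN$, and (9) completes the proof of Theorem D.1. ∎
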